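\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\setR}{\mathbf{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the convergence rate of the multiobjective proximal gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanabe, Fukuda, and Yamashita (Optim Lett 17(2):333--350, 2023) showed that on convex problems the multiobjective proximal gradient method satisfies $u_0(x^k) \le \ell R/(2k)$, where $u_0$ is a merit function for weak Pareto optimality.
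We prove this bound, with the same constant, by looking at a single iteration.
If the bound failed, the pigeonhole principle would give an iteration at which a small perturbation improves the models of all the objectives at once, which is impossible.
The argument needs no multipliers, no auxiliary lemma, and no calculation with maxima or minima over the objectives.
We also prove the non-convex, strongly convex, and Polyak-{\L}ojasiewicz rates, and we show by an example that the convexity hypothesis must be placed on the smooth parts of the objectives.
\end{abstract}

\section{Introduction} \label{sec:intro}
This paper concerns the multiobjective problem
\begin{equation} \label{eq:MOP}
    \min_{x \in \setR^n} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top, \qquad F_i \coloneqq f_i + g_i.
\end{equation}
Each $f_i \colon \setR^n \to \setR$ is differentiable, and $L > 0$ is a common Lipschitz constant of the gradients~$\nabla f_i$.
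Each $g_i \colon \setR^n \to \setR \cup \{\infty\}$ is a closed proper convex function.

The proximal gradient method for~\eqref{eq:MOP} was introduced by Tanabe, Fukuda, and Yamashita~\cite{TFY19}, and it contains the steepest descent method of Fliege and Svaiter~\cite{FS00} as the case $g_i = 0$.
Rates for steepest descent were obtained in~\cite{FVV19}.
For the general method, the paper~\cite{TFY23} recovered four rates of scalar optimization~\cite{Beck17,BT09,KNS16}, using the merit functions of~\cite{TFY24}.
Its central result, and the one with the longest proof, is the bound $u_0(x^k) \le \ell R/(2k)$ for convex problems~\cite[Theorem~5.2]{TFY23}.

The earlier proofs known to us are of two kinds.
Those of the first kind weight the objectives by dual variables of the subproblem and average the weights over the iterations.
The weights come from the optimality conditions in~\cite{TFY23}, and from Sion's minimax theorem in the treatment of smooth vector problems by Chen, Tang, and Yang~\cite{CTY24}.
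The second kind avoids dual variables.
Its simplest instance, and the closest work to ours, is due to Miyazaki, Ito, and Yagishita~\cite[Lemma~3.2 and the proof of Theorem~3.2]{MIY26}, who treat H\"older continuous gradients.
Specialized to the present setting, their proof has four stages.
They compare each objective with the optimal value of the subproblem and turn a minimum over the objectives into the maximum that defines the subproblem.
They then apply the quadratic growth theorem for strongly convex functions, and sum the resulting inequalities.
Last, they identify a $\sup$--$\inf$--$\min$ expression with~$u_0$ through a chain of six equalities.

In this paper, we never combine the objectives into one scalar quantity during the estimate.
We use only two immediate properties of the method: no objective increases, and no point improves on the new iterate in all the models.
If the bound were false, counting would single out one iteration, and one convexity estimate, identical for every objective, would contradict the second property there.
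The complete argument consists of these two properties, (A) and~(B) below, and the two paragraphs that prove Theorem~\ref{thm:convex}.
Remark~\ref{rem:compare} says what it shares with the earlier proofs.

The paper is organized as follows.
Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:merit} defines the merit functions.
Section~\ref{sec:rates} proves the four rates, with the main proof in Section~\ref{sec:convex}.
Section~\ref{sec:conclusion} gives a brief summary.

\section{Preliminaries} \label{sec:prelim}
\subsection{Notations}
The norm $\norm{\cdot}$ is Euclidean, the index~$i$ ranges over $\{1, \dots, m\}$, and both $\le$ and~$<$ are understood componentwise for vectors.
We write $\dom F$ for the set on which every~$F_i$ is finite, and $\Omega_F(c) \coloneqq \{x \in \setR^n \mid F(x) \le c\}$.

A function~$h$ has \emph{convexity parameter} $\varsigma \in \setR$ if
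\begin{equation} \label{eq:param}
    h((1 - t)x + tz) - h(x) \le t \left[ h(z) - h(x) - (1 - t) \frac{\varsigma}{2} \norm{z - x}^2 \right]
\end{equation}
for all $x, z \in \dom h$ and $t \in (0, 1)$.
The case $\varsigma = 0$ is convexity, and $\varsigma > 0$ is strong convexity.
Parameters add when functions are added.
Expanding the squares shows that $\frac{\ell}{2}\norm{\cdot - v}^2$ has parameter~$\ell$ for any $v \in \setR^n$.
For differentiable~$h$, dividing~\eqref{eq:param} by~$t$ and letting $t \searrow 0$ gives the gradient inequality
\begin{equation} \label{eq:grad}
    h(x) + \nabla h(x)^\top (z - x) \le h(z) - \frac{\varsigma}{2} \norm{z - x}^2.
\end{equation}
We also use the descent lemma~\cite[Lemma~5.7]{Beck17}: for all $x, y \in \setR^n$,
\begin{equation} \label{eq:descent}
    f_i(y) \le f_i(x) + \nabla f_i(x)^\top (y - x) + \frac{L}{2} \norm{y - x}^2.
\end{equation}

\subsection{Pareto optimality}
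A point $x^\ast \in \dom F$ is \emph{weakly Pareto optimal} if no~$x$ satisfies $F(x) < F(x^\ast)$, and $X^\ast$ denotes the set of such points.
It is \emph{Pareto optimal} if $F(x) \le F(x^\ast)$ implies $F(x) = F(x^\ast)$.

\section{Merit functions} \label{sec:merit}
Following~\cite{TFY24}, for $x \in \dom F$ and $\alpha > 0$ we set
\begin{align*}
    u_0(x) &\coloneqq \sup_{z \in \setR^n} \min_i \{F_i(x) - F_i(z)\}, \\
    w_\alpha(x) &\coloneqq - \min_{d \in \setR^n} \left\{ \psi_x(d) + \frac{\alpha}{2} \norm{d}^2 \right\},
\end{align*}
where $\psi_x(d) \coloneqq \max_i \{\nabla f_i(x)^\top d + g_i(x + d) - g_i(x)\}$.
Thus $u_0(x)$ measures by how much all the objectives can be lowered together.
The next fact is known~\cite{TFY24}, and it is used only in Sections~\ref{sec:nonconvex} and~\ref{sec:PL}.

\begin{lemma} \label{lem:scale}
    If $x \in \dom F$ and $0 < \alpha \le \beta$, then $w_\beta(x) \le w_\alpha(x) \le (\beta/\alpha) w_\beta(x)$.
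\end{lemma}
\begin{proof}
    The first inequality is clear.
    For the second, let $t \coloneqq \alpha/\beta$.
    As $\psi_x$ is convex and $\psi_x(0) = 0$, every~$d$ satisfies
    \[
        - w_\beta(x) \le \psi_x(td) + \frac{\beta}{2} \norm{td}^2 \le t \left( \psi_x(d) + \frac{\alpha}{2} \norm{d}^2 \right).
    \]
    Minimizing over~$d$ gives $w_\beta(x) \ge t w_\alpha(x)$.
\end{proof}

\section{Convergence rates of the method} \label{sec:rates}
We write the method of~\cite{TFY19} in terms of one model for each objective.

\begin{algorithm} \label{alg}
    Fix $\ell \ge L$ and $x^0 \in \dom F$.
    For $k = 0, 1, \dots$, let
    \begin{align}
        Q_i^k(y) &\coloneqq f_i(x^k) + \nabla f_i(x^k)^\top (y - x^k) + g_i(y) + \frac{\ell}{2} \norm{y - x^k}^2, \notag \\
        x^{k+1} &\coloneqq \argmin_{y \in \setR^n} \max_i \{Q_i^k(y) - F_i(x^k)\}. \label{eq:sub}
    \end{align}
\end{algorithm}

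With $d = y - x^k$, the function minimized in~\eqref{eq:sub} is $\psi_{x^k}(d) + \frac{\ell}{2}\norm{d}^2$, so this is the iteration studied in~\cite{TFY23}.
It is well defined because that function is closed, proper, and strongly convex.
We need no stopping rule, since the sequence stays constant once $x^{k+1} = x^k$.
From now on, $\{x^k\}$ is generated by Algorithm~\ref{alg}.
For every~$k$, it has the following two properties.
\begin{itemize}
    \item[(A)] $F_i(x^{k+1}) \le Q_i^k(x^{k+1}) \le F_i(x^k)$ for all~$i$.
    \item[(B)] No point~$y$ satisfies $Q_i^k(y) < Q_i^k(x^{k+1})$ for all~$i$.
\end{itemize}
The first inequality of~(A) follows from~\eqref{eq:descent}, and the second holds because the maximum in~\eqref{eq:sub} is zero at $y = x^k$.
Property~(B) holds because such a~$y$ would make the maximum smaller than $x^{k+1}$ does.

\subsection{The non-convex case} \label{sec:nonconvex}
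The proof of~\cite[Theorem~5.1]{TFY23} is already short, and we include it only for completeness.
Since the optimal value of~\eqref{eq:sub} is $-w_\ell(x^k)$, the first inequality of~(A) gives
\begin{equation} \label{eq:decrease}
    F_i(x^{k+1}) \le F_i(x^k) - w_\ell(x^k) \quad \text{for all } i.
\end{equation}

\begin{theorem}
    Suppose that at least one~$F_i$ is bounded below by $F^{\min} \in \setR$, and let $F_0^{\max} \coloneqq \max_i F_i(x^0)$.
    Then, for all $k \ge 1$,
    \[
        \min_{0 \le j < k} w_1(x^j) \le \frac{(F_0^{\max} - F^{\min}) \max\{1, \ell\}}{k}.
    \]
\end{theorem}
\begin{proof}
    Summing~\eqref{eq:decrease} for that objective gives $\sum_{j < k} w_\ell(x^j) \le F_0^{\max} - F^{\min}$, and $w_1 \le \max\{1, \ell\} w_\ell$ by Lemma~\ref{lem:scale}.
\end{proof}

\subsection{The convex case} \label{sec:convex}
For $m = 1$, the constant in the $O(1/k)$ rate involves the squared distance from~$x^0$ to the solution set~\cite{BT09}.
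Its multiobjective counterpart is the number~$R$ in the following hypothesis, which is~\cite[Assumption~5.1]{TFY23}.

\begin{assumption} \label{asm}
    Every $x \in \Omega_F(F(x^0))$ admits some $x^\ast \in X^\ast$ with $F(x^\ast) \le F(x)$, and
    \[
        R \coloneqq \sup_{x^\ast \in X^\ast \cap \Omega_F(F(x^0))} \inf \left\{ \norm{z - x^0}^2 \mid F(z) = F(x^\ast) \right\} < \infty.
    \]
\end{assumption}

\begin{theorem} \label{thm:convex}
    Suppose that every~$f_i$ is convex and that Assumption~\ref{asm} holds.
    Then
    \[
        u_0(x^k) \le \frac{\ell R}{2k} \quad \text{for all } k \ge 1.
    \]
\end{theorem}
\begin{proof}
    Suppose that $u_0(x^k) > \delta > \ell R/(2k)$.
    Then some~$z$ satisfies $F_i(z) \le F_i(x^k) - \delta$ for all~$i$.
    We have $F(z) \le F(x^0)$ by~(A), and $R < 2k\delta/\ell$, so Assumption~\ref{asm} lets us replace~$z$, without increasing any~$F_i(z)$, by a point with $\norm{z - x^0}^2 < 2k\delta/\ell$.
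    The nonnegative numbers $a_j \coloneqq \frac{\ell}{2} \norm{z - x^j}^2$ then start below~$k\delta$, so they cannot drop by~$\delta$ or more $k$~times in a row.
    Fix $j < k$ with $a_j - a_{j+1} < \delta$.

    For every~$i$, the convexity of~$f_i$ gives $Q_i^j(z) \le F_i(z) + a_j$, and (A) gives $Q_i^j(x^{j+1}) \ge F_i(x^k) \ge F_i(z) + \delta$.
    Since $Q_i^j$ has convexity parameter~$\ell$, inserting these two bounds in~\eqref{eq:param} yields
    \begin{equation} \label{eq:key}
        Q_i^j\bigl((1 - t) x^{j+1} + t z\bigr) - Q_i^j(x^{j+1}) \le t \bigl[ a_j - \delta - (1 - t) a_{j+1} \bigr]
    \end{equation}
    for $t \in (0, 1)$.
    The right-hand side does not depend on~$i$, and it is negative for small~$t$ by the choice of~$j$.
    This contradicts~(B).
\end{proof}

\begin{remark} \label{rem:compare}
    Of the four stages of~\cite{MIY26} listed in Section~\ref{sec:intro}, the first has disappeared, and the last has become the sentence that chooses~$z$.
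    The other two survive in reduced form.
    The pigeonhole step is a telescoping sum read contrapositively, and it involves only the numbers~$a_j$.
    The perturbation in~\eqref{eq:key} is the one commonly used to prove quadratic growth, applied here to each model separately and at one iteration.
    Neither device is new, and tracking the distance to a fixed better point goes back at least to the relaxation method for linear inequalities~\cite{MS54}.
    The saving comes from fixing $z$ and a common margin~$\delta$ before any estimate is made, so that all the objectives obey the same inequality.
\end{remark}

\begin{remark} \label{rem:general}
    The proof never refers to the form of the subproblem~\eqref{eq:sub}.
    Since $F_i \le Q_i^k$ always holds, it applies to any sequence in $\dom F$ such that $F(x^{k+1}) \le F(x^k)$ and $x^{k+1}$ is weakly Pareto optimal for $(Q_1^k, \dots, Q_m^k)$.
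    For instance, the $m$~terms in~\eqref{eq:sub} may be multiplied by arbitrary positive weights that change with~$k$, and the bound is still $\ell R/(2k)$.
    The idea of describing a proximal step by weak optimality and descent is due to Bonnel, Iusem, and Svaiter~\cite{BIS05}.
\end{remark}

\begin{remark} \label{rem:example}
    The statement of~\cite[Theorem~5.2]{TFY23} asks that $F_i$ be convex, while its proof uses the convexity of~$f_i$.
    Theorem~\ref{thm:convex} is the form in which its authors later restated it~\cite[Theorem~3.1]{TFY23acc}.
    No strength is lost, because the bound is false if only the sums~$F_i$ are convex.

    To see this, take $m = n = 2$, and let $h(s) \coloneqq s^2/2$ for $|s| \le 1$ and $h(s) \coloneqq |s| - 1/2$ otherwise.
    Set
    \[
        G(x) \coloneqq 41 h(x_1) + 1000 |x_2|, \quad f_1(x) \coloneqq -10 x_1^2, \quad f_2(x) \coloneqq -5 (x_1 + x_2)^2,
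    \]
    and $g_i \coloneqq G - f_i$.
    Then $g_1$, $g_2$, and $F_1 = F_2 = G$ are convex, $L = 20$, $X^\ast = \{0\}$, and $u_0 = G$.
    With $\ell = 21$, the point $x^{k+1}$ minimizes $G(y) + q(y - x^k)$, where
    \[
        q(d) \coloneqq \frac{21}{2} \norm{d}^2 + \max \{10 d_1^2, \ 5 (d_1 + d_2)^2\}.
    \]
    The convex function~$q$ has gradient $(-41, -902)$ at $(9, -32)$ and gradient $(-41, 0)$ at $(-1, 0)$.
    The subdifferential of~$G$ at $(s, 0)$ is $\{41\} \times [-1000, 1000]$ for $s \ge 1$.
    Hence $x^0 = (90, 32)$ gives $x^k = (100 - k, 0)$ for $1 \le k \le 99$.
    (Each later step halves the iterate, so the method does not terminate.)
    Assumption~\ref{asm} holds with $R = \norm{x^0}^2 = 9124$, and yet
    \[
        u_0(x^{50}) = 2029.5 > 1916.04 = \frac{\ell R}{2 \cdot 50}.
    \]
\end{remark}

\subsection{The strongly convex case}
In scalar optimization, strong convexity makes the iterates converge linearly~\cite{Beck17}.
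The multiobjective version is~\cite[Theorem~5.3]{TFY23}, whose proof relies on multipliers and on the stationarity theorem of~\cite{TFY19}.
The estimate~\eqref{eq:key} replaces both.

\begin{theorem}
    Suppose that every~$F_i$ is strongly convex and that $\ell > L$.
    Let $\mu \in \setR$ be a convexity parameter of all the~$f_i$, and let $\nu > -\ell$ be one of all the~$g_i$.
    Then some Pareto optimal point~$x^\ast$ satisfies
    \[
        \norm{x^{k+1} - x^\ast} \le \sqrt{\frac{\ell - \mu}{\ell + \nu}} \, \norm{x^k - x^\ast} \quad \text{for all } k \ge 0.
    \]
    In particular, $\{x^k\}$ converges linearly to~$x^\ast$ when $\mu + \nu > 0$.
\end{theorem}
\begin{proof}
    Let $z$ and $\delta \ge 0$ satisfy $F_i(z) \le F_i(x^{k+1}) - \delta$ for all~$i$.
    By~\eqref{eq:grad} we have $Q_i^k(z) \le F_i(z) + \frac{\ell - \mu}{2} \norm{z - x^k}^2$, and $Q_i^k$ has convexity parameter $\ell + \nu$.
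    Thus \eqref{eq:key} holds for $j = k$ with $a_j$ and $a_{j+1}$ replaced by $\frac{\ell - \mu}{2} \norm{z - x^k}^2$ and $\frac{\ell + \nu}{2} \norm{z - x^{k+1}}^2$.
    By~(B), its right-hand side is nonnegative for all $t \in (0, 1)$, so
    \begin{equation} \label{eq:strong}
        \delta + \frac{\ell + \nu}{2} \norm{z - x^{k+1}}^2 \le \frac{\ell - \mu}{2} \norm{z - x^k}^2.
    \end{equation}
    The iterates lie in $\Omega_F(F(x^0))$, which is bounded by strong convexity, so they have an accumulation point~$x^\ast$.
    By~(A) and lower semicontinuity, $F(x^\ast) \le F(x^k)$ for all~$k$.
    Taking $z = x^\ast$ and $\delta = 0$ in~\eqref{eq:strong} gives the asserted inequality.

    It remains to show that $x^\ast$ is Pareto optimal.
    From~\eqref{eq:descent} and~(A),
    \[
        \frac{\ell - L}{2} \norm{x^{k+1} - x^k}^2 \le Q_1^k(x^{k+1}) - F_1(x^{k+1}) \le F_1(x^k) - F_1(x^{k+1}) \to 0,
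    \]
    so $x^k$ and $x^{k+1}$ both tend to~$x^\ast$ along a subsequence.
    Suppose that $F(y) \le F(x^\ast)$ for some $y \ne x^\ast$, and let $\varsigma > 0$ be a convexity parameter of all the~$F_i$.
    For $s \in (0, 1)$, inequality~\eqref{eq:param} shows that \eqref{eq:strong} applies, for every~$k$, to $z = (1 - s) x^\ast + s y$ and $\delta = \frac{\varsigma}{2} s (1 - s) \norm{y - x^\ast}^2$.
    Passing to the limit along the subsequence gives $\varsigma (1 - s) + (\mu + \nu) s \le 0$, which is false for small~$s$.
\end{proof}

\subsection{The case of the multiobjective proximal-PL inequality} \label{sec:PL}
For $m = 1$, the proximal Polyak-{\L}ojasiewicz (PL) inequality gives linear convergence of the objective values~\cite{KNS16}.
Its extension is~\cite[Theorem~5.4]{TFY23}, and here again we follow the original argument.

\begin{theorem}
    Suppose that some $\tau > 0$ satisfies $L w_L(x) \ge \tau u_0(x)$ for all $x \in \dom F$.
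    Then
    \[
        u_0(x^{k+1}) \le \left( 1 - \frac{\tau}{\ell} \right) u_0(x^k) \quad \text{for all } k \ge 0.
    \]
\end{theorem}
\begin{proof}
    By~\eqref{eq:decrease} and the definition of~$u_0$, we have $u_0(x^{k+1}) \le u_0(x^k) - w_\ell(x^k)$.
    Lemma~\ref{lem:scale} gives $\ell w_\ell(x^k) \ge L w_L(x^k) \ge \tau u_0(x^k)$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
We derived the bound $u_0(x^k) \le \ell R/(2k)$ of~\cite{TFY23} from the pigeonhole principle and one convexity estimate.
The same estimate gives the strongly convex rate, including the Pareto optimality of the limit.
Because the proof of the convex rate uses only descent and weak Pareto optimality for the models, it covers every rule for choosing the next iterate that has these two properties.

\end{document}
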